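# Fejér monotone oracle methods cannot guarantee strong convergence for equilibrium problems in $\ell^2$

Claude

*Autonomous unpublished manuscript*

**Abstract** Many projection methods for equilibrium problems are Fejér monotone and are proved to converge only weakly. We show that no choice of linesearch, step size or memory removes this limitation. Consider a method on $\ell^2$ that learns a smooth convex function through values, gradients and proximal subproblems. Suppose that its iterates are always Fejér monotone with respect to the minimizers and converge weakly to one of them. Then, for every $\varepsilon>0$, there is a function with a unique minimizer whose distance to the iterates never falls below $1-\varepsilon$ times its positive initial value. The associated equilibrium problem is monotone and jointly weakly continuous. The result holds, with probability at least $1-\varepsilon$, for randomized methods that satisfy the assumptions almost surely. It also allows vanishing errors in the Fejér inequality, provided that they can be bounded during the run, and thereby covers Nesterov's accelerated method. The obstruction is sharp. For every $\varepsilon>0$ we give a strongly convergent shrinking projection extragradient method that never increases the distance to a dual solution by a factor larger than $1+\varepsilon$. This method needs a dual solution and uniform continuity on bounded sets, but no monotonicity.

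**Keywords** Equilibrium problems · Fejér monotonicity · Shrinking projection methods · Self-contracted curves · Weak convergence · Strong convergence

## 1 Introduction

Throughout, $\mathcal H$ is a real Hilbert space, $C\subset\mathcal H$ is nonempty, closed and convex, and $f:\mathcal H\times\mathcal H\to\mathbb R$ vanishes on the diagonal and is convex in its second argument. The equilibrium problem $EP(f,C)$ asks for a point of
$$S_E=\{x\in C:\ f(x,y)\ge0\ \ \forall y\in C\},$$
and its dual asks for a point of
$$S_D=\{x\in C:\ f(y,x)\le0\ \ \forall y\in C\}.$$
The two sets coincide when $f$ is continuous and monotone.

Strodiot, Vuong and Nguyen [22] solve $EP(f,C)$ when $S_D\neq\emptyset$ and $f$ is jointly weakly continuous. Related methods appear in [8, 11, 12, 24]. Their Algorithm 1 projects the current iterate onto the part of $C$ that satisfies all the cuts found so far. Its iterates are Fejér monotone, that is,
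$$\|x^l-z\|\le\|x^k-z\|\qquad\text{for all } l\ge k,\ z\in S_D, \tag{1.1}$$
and they converge weakly. Their Algorithm 2 obtains strong convergence by adding a projection of the starting point, and (1.1) is no longer guaranteed.

This division runs through the whole subject. Fejér monotone methods come with weak convergence theorems, while the general devices for strong convergence [2, 3, 16, 23] do not preserve (1.1). Strong convergence is known to fail for the Krasnosel'skiĭ–Mann iteration [13], the gradient flow [1], the proximal point method [5, 14], alternating projections [17] and the Douglas–Rachford method [7]. Each of these examples concerns one particular scheme. They do not exclude that a better Fejér monotone method, for instance one that remembers every cut, always converges strongly.

Our aim is to decide this question for all methods that access the problem through values, gradients and proximal subproblems. We prove three results.

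1. Suppose that such a method produces bounded minimizing sequences on smooth convex problems and satisfies (1.1), exactly or up to vanishing tolerances that it can announce during the run. Then it can be forced to trace an enlarged copy of any bounded Lipschitz self-contracted curve in a hyperplane of a separable space (Theorem 4.1).
2. In a separable infinite-dimensional space, such a method cannot guarantee to reduce the distance to a unique solution by any fixed fraction (Theorem 4.2). This applies to Algorithm 1 of [22]. It also applies to Nesterov's method [21], whose point convergence was established only recently [6, 18].
3. If the right-hand side of (1.1) is multiplied by $1+\varepsilon$, strong convergence becomes possible. This holds even for non-monotone problems, provided that $S_D\ne\emptyset$ and $f$ is uniformly continuous on bounded sets (Theorem 5.1).

We know of no earlier obstruction that covers arbitrary methods. In the third result, the new feature is the factor $1+\varepsilon$. For strong convergence without weak continuity assumptions, see [2, 12].

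Several ingredients are borrowed. The slow passage along the unit sphere through an orthonormal sequence comes from the classical counterexamples, notably [13, 17]. Hiding part of a problem from an algorithm is the technique of Nemirovski and Yudin [20], and combining it with a local smoothing follows [15]. The estimate that keeps the iterates near the curve resembles those for Moreau's sweeping process [19]. Averaging with an anchor is due to Halpern [16].

Section 2 describes the problems and the methods. Section 3 constructs the test problems, and Section 4 proves the obstruction. Section 5 gives the strongly convergent algorithm and the exact threshold between the two behaviors. Section 6 treats particular methods.

## 2 Preliminaries

We write $d(x,K)$ for the distance from $x$ to a set $K$, and $P_K$ for the metric projection. The following facts are standard [4].

**Theorem 2.1**

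(a) *If $K$ is nonempty, closed and convex, then $P_K$ is nonexpansive and $\|P_Kx-z\|^2\le\|x-z\|^2-d(x,K)^2$ for all $z\in K$.*

(b) *If $g$ is continuous and convex, then $\varphi(x)=\min_v\{g(v)+\frac12\|v-x\|^2\}$ is convex with a $1$-Lipschitz gradient. The minimizer $v$ is unique, and $\nabla\varphi(x)=x-v\in\partial g(v)$.*

(c) *If $g$ is continuous and convex, $x^k\rightharpoonup x$, $p^k\in\partial g(x^k)$ and $p^k\to p$, then $p\in\partial g(x)$.*

(d) *A sequence that is Fejér monotone with respect to a nonempty set, and has all its weak cluster points in that set, converges weakly.*

Except in Section 5, we assume that $\mathcal H$ is separable. The obstruction will be proved on a small class of problems, which makes it stronger.

**Definition 2.1** The class $\mathcal F$ consists of the differentiable functions $\varphi:\mathcal H\to[0,\infty)$ such that $\sqrt\varphi$ is convex, $S(\varphi)=\varphi^{-1}(0)$ is nonempty, and $\nabla\varphi$ is $1$-Lipschitz and satisfies $\nabla\varphi(x^k)\to\nabla\varphi(x)$ whenever $x^k\rightharpoonup x$.

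Each $\varphi\in\mathcal F$ is convex and sequentially weakly continuous. The convexity of $\sqrt\varphi$ gives
$$\langle\nabla\varphi(x),x-z\rangle\ge2\varphi(x)\qquad\forall x\in\mathcal H,\ z\in S(\varphi). \tag{2.1}$$
With $C=\mathcal H$, each of the functions
$$f(x,y)=\langle\nabla\varphi(x),y-x\rangle,\qquad f(x,y)=\varphi(y)-\varphi(x) \tag{2.2}$$
is monotone and jointly weakly continuous, and $S_E=S_D=S(\varphi)$. So all the assumptions of [22] hold.

**Definition 2.2** A *query* is a proper, lower semicontinuous, strongly convex function $\psi$ on $\mathcal H$. Its *answer* is $(u,\varphi(u),\nabla\varphi(u))$, where $u$ minimizes $\varphi+\psi$. A *deterministic method* is a sequence of rules indexed by $k\ge0$. Rule $k$ maps the answers to the queries $\psi_0,\dots,\psi_{k-1}$ to an iterate $x^k$, a tolerance $\tau_k\ge0$ and the next query $\psi_k$. In a *randomized method*, the rules also depend on a random seed.

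For randomized methods, we assume that the iterates, tolerances and answers are jointly measurable in $\varphi$ and the seed. Here $\mathcal F$ carries the $\sigma$-algebra generated by the evaluations $\varphi\mapsto\varphi(x)$.

If $\psi$ is the indicator of a point, the answer is a value and a gradient. If $\psi=\frac1{2\lambda}\|\cdot-x\|^2$, possibly with convex constraints, it is a proximal step. There is no limit on memory or computation, and the queries need not be near the iterates. An algorithm that makes several queries per iteration simply repeats its iterate and tolerance. An algorithm that stops repeats its last iterate forever, with tolerance zero.

We consider three conditions, each required for every $\varphi\in\mathcal F$ and almost every seed:

$(M_1)$ $\ \|x^l-z\|\le\|x^k-z\|+\tau_k(1+\|x^k-z\|)$ for all $l\ge k$ and all $z\in S(\varphi)$;

$(M_2)$ $\ \liminf_k\tau_k=0$;

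$(M_3)$ $\ \{x^k\}$ is bounded and $\varphi(x^k)\to0$.

A Fejér monotone method satisfies $(M_1)$ and $(M_2)$ with $\tau_k=0$. Weak convergence to a minimizer implies $(M_3)$. It matters that $\tau_k$ is computed from the past, since every strongly convergent sequence admits vanishing tolerances chosen afterwards.

A curve $\gamma:[0,\infty)\to\mathcal H$ is *self-contracted* [10] if
$$\|\gamma(s_2)-\gamma(s_3)\|\le\|\gamma(s_1)-\gamma(s_3)\|\qquad\text{whenever } s_1\le s_2\le s_3.$$
Gradient orbits of convex functions have this property. Let $\Gamma_s$ denote the closed convex hull of $\gamma([s,\infty))$.

**Proposition 2.1** *Let $\gamma$ be bounded, $1$-Lipschitz and self-contracted.*

(i) *For $s,\delta\ge0$ and $x\in\Gamma_s$, we have $\|x-\gamma(s+\delta)\|^2-\|x-\gamma(s)\|^2\le\delta^2$.*

(ii) *The curve has a weak limit $\gamma(\infty)$, and $\bigcap_s\Gamma_s=\{\gamma(\infty)\}$.*

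*Proof* The left-hand side in (i) is a continuous affine function of $x$. At $x=\gamma(s')$, it is nonpositive if $s'\ge s+\delta$, and at most $\delta^2$ if $s\le s'\le s+\delta$. This proves (i).

It also shows that this affine function is nonpositive on $\Gamma_{s+\delta}$. Hence the distance from $\gamma(s)$ to each point of $\bigcap_s\Gamma_s$ is nonincreasing. That set contains all weak cluster points of $\gamma$ at infinity, so $\gamma$ converges weakly by Theorem 2.1(d). Finally, every closed half-space with $\gamma(\infty)$ in its interior contains some $\Gamma_s$. This proves (ii). □

*Example 1* Let $e_0,e_1,\dots$ be orthonormal. For $s=(n-1)\frac\pi2+\beta$ with $n\ge1$ and $0\le\beta\le\frac\pi2$, put
$$\zeta(s)=\cos\beta\,e_n+\sin\beta\,e_{n+1}.$$
Fix $s'$ on arc $n$, with angle $\beta'$. For $s\le s'$, the product $\langle\zeta(s),\zeta(s')\rangle$ equals $0$ before arc $n-1$, equals $\sin\beta\cos\beta'$ on arc $n-1$, and equals $\cos(\beta'-\beta)$ on arc $n$. It is therefore nondecreasing in $s$. Since $\|\zeta(s)\|=1$, the curve $\gamma=\zeta-e_1$ is self-contracted. It is also bounded, $1$-Lipschitz and orthogonal to $e_0$, and
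$$\gamma(0)=0,\qquad\|\gamma(s)-\gamma(\infty)\|=1\quad\text{for all }s.$$

## 3 A family of test problems

The *size* of an affine function $\ell=\langle a,\cdot\rangle+b$ is $\max\{\|a\|,|b|\}$. A *null family* is a set $\mathcal A$ of affine functions of size at most $1$ with two properties: for each $\sigma>0$ only finitely many members have size larger than $\sigma$, and
$$Z(\mathcal A)=\{x:\ \ell(x)\le0\ \ \forall\ell\in\mathcal A\}\ne\emptyset.$$
In a separable space, every nonempty closed convex set is a countable intersection of closed half-spaces. After rescaling the inequalities, it is therefore of the form $Z(\mathcal A)$. With a null family we associate
$$h_{\mathcal A}=\sup(\mathcal A\cup\{0\}),\qquad
\varphi_{\mathcal A}(x)=\min_v\Big\{\tfrac12h_{\mathcal A}(v)^2+\tfrac12\|v-x\|^2\Big\}. \tag{3.1}$$

**Proposition 3.1** *The function $\varphi_{\mathcal A}$ belongs to $\mathcal F$, and $S(\varphi_{\mathcal A})=Z(\mathcal A)$.*

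*Proof* We omit the subscript. The function $h$ is nonnegative, convex and $1$-Lipschitz, with zero set $Z(\mathcal A)$. Moreover, $\sqrt{2\varphi(x)}$ is the distance from $(x,0)$ to the epigraph of $h$. So $\sqrt\varphi$ is convex and vanishes exactly on $Z(\mathcal A)$.

By Theorem 2.1(b), $\nabla\varphi$ is $1$-Lipschitz, and the minimizer $v$ in (3.1) satisfies
$$\nabla\varphi(x)=x-v\in h(v)\,\partial h(v),\qquad h(v)\le h(x). \tag{3.2}$$
The slopes of the members of $\mathcal A$, together with $0$, form a compact set. Its closed convex hull $K$ is compact. Since $h(v+w)-h(v)\le\max_{a\in K}\langle a,w\rangle$ for all $w$, we have $\partial h(v)\subset K$. By (3.2), $\nabla\varphi$ maps bounded sets to relatively compact sets. If $x^k\rightharpoonup x$, every strong cluster point of $\{\nabla\varphi(x^k)\}$ equals $\nabla\varphi(x)$, by Theorem 2.1(c). Hence $\nabla\varphi(x^k)\to\nabla\varphi(x)$. □

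Consider an answer for $\varphi_{\mathcal A}$ with first component $u$, and let $v=u-\nabla\varphi_{\mathcal A}(u)$. The *level* of this answer is $h_{\mathcal A}(v)/(1+\|v\|)$. The next result says that members whose size is below the level cannot be detected.

**Proposition 3.2** *Let two null families $\mathcal A$ and $\mathcal A'$ have the same members of size larger than $\sigma$. Run a method, with the same seed, on $\varphi_{\mathcal A}$ and on $\varphi_{\mathcal A'}$. If the first $N$ answers of the first run have level larger than $\sigma$, then the two runs produce the same $(x^k,\tau_k,\psi_k)$ for all $k\le N$.*

*Proof* By induction, it suffices to treat one query $\psi$ whose answer for $\varphi_{\mathcal A}$ has level larger than $\sigma$. Members of size at most $\sigma$ are bounded above by $\sigma(1+\|\cdot\|)$, and $h_{\mathcal A}$ exceeds this bound near $v$. So $h_{\mathcal A}=h_{\mathcal A'}$ near $v$.

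It follows that $v$ is a local, hence global, minimizer in the definition of $\varphi_{\mathcal A'}(u)$. The two functions therefore have the same value and gradient at $u$. The condition $-\nabla\varphi_{\mathcal A}(u)\in\partial\psi(u)$ now shows that $u$ also minimizes $\varphi_{\mathcal A'}+\psi$. □

To exclude answers of level zero, we hide one real number in the problem. Fix a unit vector $e_0$. For $t\in[0,1)$, let $t_i=2^{-i}\lfloor2^it\rfloor$, and let $\mathcal B_t$ consist of the functions
$$2^{-i}\big(t_i-\langle e_0,\cdot\rangle\big),\qquad2^{-i}\big(\langle e_0,\cdot\rangle-t_i-2^{-i}\big),\qquad i\ge1.$$
The two functions of index $i$ have size $2^{-i}$ and depend only on the first $i$ binary digits of $t$. Furthermore, $Z(\mathcal B_t)=\{x:\langle e_0,x\rangle=t\}$.

**Proposition 3.3** *Fix a method and a null family $\mathcal A$ with $Z(\mathcal A)+\mathbb Re_0=Z(\mathcal A)$. For almost every $t\in[0,1)$, almost surely all answers in the run on $\varphi_{\mathcal A\cup\mathcal B_t}$ have positive level.*

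*Proof* Suppose that the answer to a query $\psi$ has level zero. By (3.2), $u=v$ and the gradient at $u$ vanishes. So $u$ is the minimizer of $\psi$, and $\langle e_0,u\rangle=t$. Thus the query determines $t$.

Fix the seed. Let $T_k$ be the set of $t$ for which $\psi_k$ is the first query with an answer of level zero. For $t\in T_k$, choose $i$ such that the earlier answers have level larger than $2^{-i}$. If $t'\in T_k$ has the same first $i$ digits as $t$, then both runs ask the same $\psi_k$, by Proposition 3.2. Hence $t'=t$. Each point of $T_k$ is thus identified within $T_k$ by a finite binary word, and $\bigcup_kT_k$ is countable.

For each $x$, the map $t\mapsto\varphi_{\mathcal A\cup\mathcal B_t}(x)$ is Borel, because the minimum in (3.1) is an infimum over a countable dense set. Fubini's theorem completes the proof. □

## 4 A general obstruction

We now shrink the solution set along a self-contracted curve. After each small change, we wait until the method has responded to it. Proposition 3.2 keeps the later changes invisible in the meantime.

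**Theorem 4.1** *Let $\mathcal H$ be separable, and let a deterministic or randomized method satisfy $(M_1)$–$(M_3)$. Let $\gamma$ be a bounded, $1$-Lipschitz, self-contracted curve with $\gamma(0)=0$, whose values are orthogonal to a unit vector $e_0$. Let $\varepsilon\in(0,1)$.*

*Then there are $R\ge1$ and $\varphi\in\mathcal F$ with the following properties. The function $\varphi$ has a unique minimizer $x^*$, and $\|x^*-R\gamma(\infty)\|\le\varepsilon R$. With probability at least $1-\varepsilon$, the run on $\varphi$ satisfies*
$$\|x^k-R\gamma(s(k))\|\le\varepsilon R\qquad\text{for all }k,$$
*for some numbers $s(k)$ with $s(0)=0$, $\ 0\le s(k+1)-s(k)\le\varepsilon$ and $s(k)\to\infty$.*

*Proof* Put $\delta=\varepsilon/6$ and $\delta_j=\delta/(j+1)$ for $j\ge0$. Then $\sum\delta_j=\infty$ and $\sum\delta_j^2<2\delta^2$. Let $s_0=s_1=0$ and $s_{j+1}=s_j+\delta_j$ for $j\ge1$. Define
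$$p_j=\gamma(s_j),\qquad q_j(\xi)=\|\xi-p_{j+1}\|^2-\|\xi-p_j\|^2.$$
Then $q_0=0$. For $j\ge1$, Proposition 2.1(i) gives $q_j\le\delta_j^2$ on $\Gamma_{s_j}$.

**Step 1: the intermediate problems.** For all integers $R,j\ge1$, fix a null family $\mathcal A_{R,j}$ with $Z(\mathcal A_{R,j})=\mathbb Re_0+R\Gamma_{s_j}$. There are countably many families
$$c_1\mathcal A_{R,1}\cup\dots\cup c_j\mathcal A_{R,j},\qquad R\ge1,\ j\ge0,\ c_i\in\mathbb Q\cap(0,1]. \tag{4.1}$$
So we can fix one $t$ for which the conclusion of Proposition 3.3 holds for all of them.

Once $R$ and $c_1,\dots,c_j$ are chosen, let $\varphi_j$ be the function associated with the union of (4.1) and $\mathcal B_t$. The function $\varphi_0$ does not depend on $R$. For $j\ge1$,
$$S(\varphi_j)=te_0+R\Gamma_{s_j}.$$
In every run, we write $\xi^k=(x^k-te_0)/R$.

**Step 2: choice of the parameters.** Put $N_{-1}=-1$, and suppose that $\varphi_j$ and $N_{j-1}$ have been chosen. Consider the run on $\varphi_j$. By $(M_3)$, almost surely the iterates are bounded and their weak cluster points lie in $S(\varphi_j)$. Since $q_j$ is continuous and affine, $\limsup_kq_j(\xi^k)\le\delta_j^2$. Also, almost surely $\liminf_k\tau_k=0$ and all answers have positive level.

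Hence there are $N_j>N_{j-1}$, $\sigma_j>0$ and an event $E_j$ of probability at least $1-\varepsilon2^{-j-1}$ on which this run has the following properties:

(a) it satisfies $(M_1)$;

(b) its first $N_j$ answers have level larger than $\sigma_j$;

(c) for some $k_j\in(N_{j-1},N_j]$, we have $\tau_{k_j}\le\delta_j^2$ and $q_j(\xi^{k_j})\le2\delta_j^2$.

For $j=0$, none of this involves $R$, because $q_0=0$. In that case we also choose a constant $B$ and arrange that $\|x^k\|\le B$ for $k\le N_0$ on $E_0$. We then fix an integer $R\ge(B+1)/\delta$.

For every $j$, we continue with a positive rational number $c_{j+1}\le\min\{\sigma_0,\dots,\sigma_j,2^{-j}\}$.

**Step 3: the final problem.** Since $c_j\to0$, the set $\mathcal B_t\cup\bigcup_{j\ge1}c_j\mathcal A_{R,j}$ is a null family. By Proposition 2.1(ii), its zero set is the single point $x^*=te_0+R\gamma(\infty)$. Note that $\|x^*-R\gamma(\infty)\|<1\le\delta R$. Let $\varphi\in\mathcal F$ be the associated function.

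Fix a seed in $\bigcap_jE_j$, an event of probability at least $1-\varepsilon$. By (b) and Proposition 3.2, the run on $\varphi$ coincides with the run on $\varphi_j$ up to index $N_j$, for every $j$. Put $k_{-1}=-1$. We claim that
$$\|\xi^l-p_j\|^2\le\delta^2+10\sum_{i<j}\delta_i^2\qquad\text{for }k_{j-1}<l\le k_j. \tag{4.2}$$

For $j=0$, this follows from $p_0=0$ and the choice of $R$. Assume (4.2) for some $j$, and let $A=\|\xi^{k_j}-p_{j+1}\|$. By (c),
$$A^2\le\|\xi^{k_j}-p_j\|^2+2\delta_j^2\le21\delta^2\le1.$$
Up to index $k_{j+1}$, the run is also the run on $\varphi_{j+1}$, and $te_0+Rp_{j+1}\in S(\varphi_{j+1})$. We apply $(M_1)$ to this point and divide by $R\ge1$. For $k_j<l\le k_{j+1}$, this gives
$$\|\xi^l-p_{j+1}\|\le A+\tau_{k_j}(1+A)\le A+2\delta_j^2.$$
Consequently,
$$\|\xi^l-p_{j+1}\|^2\le A^2+8\delta_j^2\le\|\xi^{k_j}-p_j\|^2+10\delta_j^2,$$
which proves (4.2).

Finally, set $s(l)=s_j$ for $k_{j-1}<l\le k_j$. By (4.2),
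$$\|x^l-R\gamma(s(l))\|\le5\delta R+t\le\varepsilon R.\qquad\square$$

The curve of Example 1 gives our main result.

**Theorem 4.2** *Let $\mathcal H$ be separable and infinite-dimensional, let a deterministic or randomized method satisfy $(M_1)$–$(M_3)$, and let $\varepsilon\in(0,1)$. There is $\varphi\in\mathcal F$ with a unique minimizer $x^*$ such that, with probability at least $1-\varepsilon$,*
$$\|x^k-x^*\|\ge(1-\varepsilon)\|x^0-x^*\|>0\qquad\text{for all }k.$$
*In particular, no method is both Fejér monotone with respect to $S(\varphi)$ and strongly convergent to a minimizer for every $\varphi\in\mathcal F$.*

*Proof* Apply Theorem 4.1 to the curve of Example 1, with $\varepsilon/4$ in place of $\varepsilon$. Since $\|\gamma(s)-\gamma(\infty)\|=1$, all the distances $\|x^k-x^*\|$ lie between $(1-\varepsilon/2)R$ and $(1+\varepsilon/2)R$. The ratio of these bounds is at least $1-\varepsilon$. □

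*Remark 4.1* Theorem 4.1 also has content in $\mathbb R^n$, $n\ge3$. Stop the curve $\zeta$ of Example 1 at $e_{n-1}$. The iterates must then pass, in order, near $n-1$ points at mutual distance $\sqrt2R$. So for every method satisfying $(M_1)$–$(M_3)$ and every $\varepsilon\in(0,1)$, there is a problem on which
$$\sum_k\|x^{k+1}-x^k\|\ge(1-\varepsilon)(n-2)\|x^0-x^*\|>0$$
with probability at least $1-\varepsilon$.

## 5 A strongly convergent algorithm

We now show that an arbitrarily small constant tolerance is enough for strong convergence. Here $\mathcal H$ need not be separable. As in [22], we begin with abstract closed convex sets $C_0\supset C_1\supset\cdots$ such that $C_\infty=\bigcap_kC_k\ne\emptyset$. The set $C_k$ may depend on $x^0,\dots,x^k$.

Fix $\theta\in(0,\frac1{10}]$, and let $\rho_j=2^{-j}$ for $j\ge1$. For each $j$ we keep an anchor $a_j^k$ and a radius $r_j^k\in[0,\rho_j)$. Initially $a_j^0=x^0$ and $r_j^0=0$. At iteration $k$, compute $d_k=d(x^k,C_k)$ and
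$$\hat r_j^k=\min\big\{\rho_j,\ \max\{r_j^k,\ \|x^k-a_j^k\|+2d_k\}\big\},\qquad\nu_j^k=\theta(\hat r_j^k-r_j^k), \tag{5.1}$$
$$m_k=1-\theta\sum_j(\rho_j-r_j^k),\qquad M_k=m_k+\sum_j\nu_j^k, \tag{5.2}$$
$$w^k=\frac1{M_k}\Big(m_kx^k+\sum_j\nu_j^ka_j^k\Big),\qquad x^{k+1}=P_{C_k}w^k, \tag{5.3}$$
$$(a_j^{k+1},r_j^{k+1})=\begin{cases}(a_j^k,\hat r_j^k)&\text{if }\hat r_j^k<\rho_j,\\(x^{k+1},0)&\text{if }\hat r_j^k=\rho_j.\end{cases} \tag{5.4}$$
Note that $1-\theta\le m_k\le M_k\le1$.

One may picture a unit mass, of which $\theta(\rho_j-r_j^k)$ rests at anchor $j$ and the remainder travels with the iterate. As the iterate moves away from an anchor, it gradually takes that mass back.

In the second case of (5.4), we say that anchor $j$ is *renewed*. The renewals divide the iterations into *$j$-cycles*. During a $j$-cycle, the anchor is the first iterate of the cycle. The numbers $\nu_j^k$ add up to at most $\theta\rho_j$ over the cycle, with equality if the cycle ends. All anchors with $\rho_j\le2d_k$ are renewed together, so only finitely many distinct anchors have to be stored.

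**Proposition 5.1** *For all $j$ and $k$, we have $\|x^k-a_j^k\|\le r_j^k$ and $\|w^k-x^k\|\le d_k/2$.*

*Proof* The first inequality holds for $k=0$. If it holds at iteration $k$, then $0\le\nu_j^k\le2\theta d_k$, and
$$\|w^k-x^k\|\le\frac{2\theta d_k}{1-\theta}\sum_j\rho_j\le\frac{d_k}2.$$
It follows that $\|x^{k+1}-x^k\|\le\|P_{C_k}w^k-P_{C_k}x^k\|+d_k\le2d_k$. If anchor $j$ is not renewed, then $\|x^{k+1}-a_j^k\|\le\|x^k-a_j^k\|+2d_k\le\hat r_j^k$. If it is renewed, the first inequality at $k+1$ is trivial. □

**Proposition 5.2** *We have $d_k\to0$, and $\{x^k\}$ converges strongly to a point of $C_\infty$.*

*Proof* Fix $z\in C_\infty$, let $V(x)=\|x-z\|^2$, and define
$$\Psi_k=m_kV(x^k)+\theta\sum_j(\rho_j-r_j^k)V(a_j^k)\ge0.$$
A renewal transfers mass between two copies of the point $x^{k+1}$. Therefore
$$\Psi_{k+1}=M_kV(x^{k+1})+\theta\sum_j(\rho_j-\hat r_j^k)V(a_j^k).$$
Since $w^k$ is the barycenter in (5.3),
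$$m_kV(x^k)+\sum_j\nu_j^kV(a_j^k)=M_kV(w^k)+m_k\|x^k-w^k\|^2+\sum_j\nu_j^k\|a_j^k-w^k\|^2.$$
Theorem 2.1(a) and Proposition 5.1 give $V(x^{k+1})\le V(w^k)-d_k^2/4$. Combining these relations, we obtain
$$\Psi_{k+1}\le\Psi_k-\frac{1-\theta}4d_k^2-\sum_j\nu_j^k\|a_j^k-w^k\|^2. \tag{5.5}$$
In particular, $d_k\to0$.

Fix $j$, and consider a completed $j$-cycle so late that $d_k\le\rho_j/10$ throughout it. Select its iterations with $\nu_j^k>0$ and $\hat r_j^k\ge\rho_j/2$. Their numbers $\nu_j^k$ add up to at least $\theta\rho_j/2$. At each of them, (5.1) gives $\|x^k-a_j^k\|+2d_k\ge\rho_j/2$, and so
$$\|w^k-a_j^k\|\ge\frac{\rho_j}2-\frac52d_k\ge\frac{\rho_j}4.$$
By (5.5), this cycle decreases $\Psi$ by at least $\theta\rho_j^3/32$.

Hence anchor $j$ is renewed only finitely often. Afterwards, all iterates stay within $\rho_j$ of one point, by Proposition 5.1. Since $j$ is arbitrary, $\{x^k\}$ is a Cauchy sequence. Its limit belongs to every $C_k$. □

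**Proposition 5.3** *For every $z\in C_\infty$ and all $l\ge k$,*
$$\|x^l-z\|\le\|x^0-z\|,\qquad\|x^l-z\|\le(1+8\theta)\|x^k-z\|.$$

*Proof* The point $w^i$ is a convex combination of $x^0,\dots,x^i$, and $\|x^{i+1}-z\|\le\|w^i-z\|$. The first inequality follows by induction.

For the second, put $D_i=\max_{k\le n\le i}\|x^n-z\|$. At an iteration $i\ge k$, call anchor $j$ *old* if it was not renewed in iterations $k,\dots,i-1$. An anchor that is not old is one of $x^{k+1},\dots,x^i$. An old anchor $j$ is within $\rho_j$ of $x^i$. Hence
$$D_{i+1}\le D_i+\frac1{1-\theta}\sum_{j\text{ old}}\nu_j^i\rho_j. \tag{5.6}$$

Fix $j$, and let $i\in[k,l)$ be an iteration at which anchor $j$ is old. Since $d_i\le\|x^i-z\|$,
$$\|x^i-a_j^k\|+2d_i\le r_j^k+\|x^i-x^k\|+2\|x^i-z\|\le r_j^k+4D_l.$$
By (5.1), $\hat r_j^i\le r_j^k+4D_l$ at all these iterations. The sum of $\nu_j^i$ over them telescopes and is at most $4\theta D_l$. Summing (5.6) and using $\sum_j\rho_j=1$, we get
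$$D_l\le\|x^k-z\|+\frac{4\theta}{1-\theta}D_l.$$
Thus $D_l\le\frac{1-\theta}{1-5\theta}\|x^k-z\|\le(1+8\theta)\|x^k-z\|$. □

We now generate the sets $C_k$ by the prediction step of [22] and by its Linesearch 2 with $\beta=0$. We write $\partial_2f$ for the subdifferential in the second argument.

**Algorithm A**

*Step 0* Choose $x^0\in C$, $\alpha,\mu\in(0,1)$ and $\theta\in(0,\frac1{10}]$. Initialize the anchors and radii, and set $k=0$.

*Step 1* Compute $y^k=\arg\min_{y\in C}\{f(x^k,y)+\frac12\|y-x^k\|^2\}$. If $y^k=x^k$, stop.

*Step 2* Let $\alpha_k$ be the largest of the numbers $1,\alpha,\alpha^2,\dots$ for which $u^k=x^k+\alpha_k(y^k-x^k)$ satisfies
$$f(u^k,y^k)\le-\mu\|x^k-y^k\|^2.$$

*Step 3* Take $g^k\in\partial_2f(u^k,u^k)$, and set $C_k=\{x\in C:\langle g^i,x-u^i\rangle\le0,\ 0\le i\le k\}$.

*Step 4* Apply (5.1)–(5.4), increase $k$ by one, and return to Step 1.

We assume that $f$ is uniformly continuous on bounded sets. This is weaker than the joint weak continuity required in [22], since bounded sequences have weakly convergent subsequences.

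**Theorem 5.1** *Let $f$ vanish on the diagonal, be convex in its second argument, and be uniformly continuous on bounded sets. Assume that $S_D\ne\emptyset$. Then Algorithm A either stops at a solution of $EP(f,C)$ or converges strongly to one. Moreover,*
$$\|x^l-z\|\le(1+8\theta)\|x^k-z\|\qquad\text{for all }l\ge k,\ z\in S_D.$$

*Proof* Put $b_k=\|x^k-y^k\|$. The optimality condition in Step 1 gives
$$f(x^k,y)\ge f(x^k,y^k)+\langle x^k-y^k,y-y^k\rangle\qquad\forall y\in C. \tag{5.7}$$
If $b_k=0$, then $x^k\in S_E$. In general, $f(x^k,y^k)\le-b_k^2$, so the linesearch is finite by continuity.

For $z\in S_D$, we have $\langle g^k,z-u^k\rangle\le f(u^k,z)\le0$. Hence $S_D\subset C_k$ for all $k$, and Proposition 5.3 gives the stated inequality. If the algorithm does not stop, Proposition 5.2 gives $d_k\to0$ and $x^k\to\bar x\in C$. It remains to show that $\bar x\in S_E$, for which we follow [22].

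The function $f$ is bounded on bounded sets, and every $g\in\partial_2f(x,x)$ satisfies $\|g\|\le\sup_{\|w\|\le1}f(x,x+w)$. For $g\in\partial_2f(x^k,x^k)$, we have $b_k^2\le-f(x^k,y^k)\le\|g\|b_k$. So $\{y^k\}$, $\{u^k\}$ and $\{g^k\}$ are bounded. By Step 2,
$$(1-\alpha_k)\langle g^k,x^k-y^k\rangle=\langle g^k,u^k-y^k\rangle\ge-f(u^k,y^k)\ge\mu b_k^2.$$
Consequently,
$$\alpha_k\mu b_k^2\le\langle g^k,x^k-u^k\rangle\le\|g^k\|d_k\to0.$$

Suppose that $b_k\ge b>0$ along a subsequence. Then $\alpha_k\to0$ along it. The last rejected trial point $\bar u^k$ satisfies $\|\bar u^k-x^k\|\to0$ and
$$f(\bar u^k,y^k)-f(x^k,y^k)>(1-\mu)b^2.$$
This contradicts uniform continuity. Hence $b_k\to0$, and the limit of (5.7) shows that $\bar x\in S_E$. □

The two halves of the paper combine into an exact threshold.

**Theorem 5.2** *Let $\mathcal H$ be separable and infinite-dimensional, and let $\{\tau_k\}\subset[0,\infty)$ be a prescribed sequence. The following statements are equivalent:*

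(i) *some method satisfies $(M_1)$ with these tolerances and, for every $\varphi\in\mathcal F$, almost surely converges strongly to a minimizer;*

(ii) $\liminf_k\tau_k>0$.

*When they hold, the method can be chosen deterministic.*

*Proof* A method as in (i) satisfies $(M_3)$. By Theorem 4.2, it cannot satisfy $(M_2)$. This gives (ii).

Conversely, choose $k_0$ and $\theta\in(0,\frac1{10}]$ such that $8\theta\le\tau_k$ for all $k\ge k_0$. Stay at $x^0$ until index $k_0$, and then run Algorithm A on the first function in (2.2). Condition $(M_1)$ follows from the first inequality of Proposition 5.3 when $k<k_0$, and from the second when $k\ge k_0$. Strong convergence follows from Theorem 5.1. □

## 6 Examples

In this section, $\mathcal H$ is separable and infinite-dimensional. We verify $(M_1)$–$(M_3)$ for several methods, so that Theorem 4.2 applies to each of them.

**Method 1 (shrinking projections).** Apply Algorithm 1 of [22] to the first function in (2.2). Use any of its four linesearches, and any rule for the free parameters that is based on past answers. Each iteration uses finitely many gradients. The iterates are Fejér monotone with respect to $S_D$ [22, Proposition 3.1 and Remark 4.1], and they converge weakly to a solution [22, Theorem 5.1]. Hence the weak convergence in that theorem cannot be improved to strong convergence, even for a monotone problem with a unique solution.

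**Method 2 (gradient and proximal steps).** Gradient steps with step sizes in $(0,2]$ and proximal steps with arbitrary positive parameters are Fejér monotone. So the theorem applies to every adaptive or random choice of such steps that ensures $(M_3)$. More generally, it applies to every method satisfying $(M_3)$ and
$$\|x^{k+1}-z\|\le\|x^k-z\|+\eta_k\qquad\forall z\in S(\varphi),$$
where $\{\eta_k\}$ is a prescribed nonnegative summable sequence (see [9]). It suffices to take $\tau_k=\sum_{i\ge k}\eta_i$.

**Method 3 (Nesterov's method [21]).** Let $t_{-1}=0$, and define $t_k\ge1$ by $t_k^2-t_k=t_{k-1}^2$. Starting from $v^0=x^0$, compute
$$w^k=\Big(1-\frac1{t_k}\Big)x^k+\frac1{t_k}v^k,\qquad x^{k+1}=w^k-\nabla\varphi(w^k),\qquad v^{k+1}=v^k-t_k\nabla\varphi(w^k).$$
Put $E_k(x)=t_{k-1}^2\varphi(x^k)+\frac12\|v^k-x\|^2$ and $W_k=E_k(x^k)$. The number $W_k$ is available after one extra query, made before $x^k$ is announced.

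**Proposition 6.1** *Nesterov's method satisfies $(M_1)$–$(M_3)$ with $\tau_k=\sqrt{2W_k}$.*

*Proof* Let $g=\nabla\varphi(w^k)$. We have
$$\varphi(x^{k+1})\le\varphi(w^k)-\tfrac12\|g\|^2,\qquad\langle g,w^k-x^k\rangle\ge\varphi(w^k)-\varphi(x^k),$$
and $v^k-x=(w^k-x)+(t_k-1)(w^k-x^k)$. Expanding $\|v^{k+1}-x\|^2$, we obtain, for every $x$,
$$E_{k+1}(x)\le E_k(x)+t_k\big[\varphi(w^k)-\langle g,w^k-x\rangle\big]. \tag{6.1}$$

For $x=z\in S(\varphi)$, the bracket is at most $-\varphi(w^k)\le-\varphi(x^{k+1})$, by (2.1). So $E_k(z)$ is nonincreasing and $\sum_kt_k\varphi(x^{k+1})<\infty$. For $i\ge k$, the triangle inequality in $\mathcal H\times\mathbb R$ gives
$$\|v^i-z\|\le\sqrt{2E_k(z)}\le\|x^k-z\|+\sqrt{2W_k}.$$
Since $x^{i+1}=(1-1/t_i)x^i+v^{i+1}/t_i$, the point $x^l$ is a convex combination of $x^k,v^{k+1},\dots,v^l$. This proves $(M_1)$ and $(M_3)$.

For $x=x^k$, the bracket in (6.1) is at most $\varphi(x^k)$. Moreover, $v^{k+1}-x^{k+1}=(1-1/t_k)(v^{k+1}-x^k)$, and $(1-s)^2(1+2s)\le1$ for $s\in[0,1]$. Hence
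$$W_{k+1}+\frac1{t_k}\|v^{k+1}-x^{k+1}\|^2\le W_k+t_k\varphi(x^k).$$
As $t_{k+1}\le2t_k$, the terms $t_k\varphi(x^k)$ are summable. It follows that $\sum_kW_{k+1}/t_k<\infty$. Since $t_k\le k+1$, we conclude that $\liminf_kW_k=0$, which is $(M_2)$. □

## 7 Conclusion

In a separable infinite-dimensional Hilbert space, a method based on values, gradients and proximal subproblems cannot guarantee both Fejér monotonicity and strong convergence. This already holds for smooth convex problems. Vanishing tolerances announced during the run do not help. Any fixed positive tolerance suffices, even for non-monotone equilibrium problems that have a dual solution and are uniformly continuous on bounded sets.

The unfavorable problem in Theorem 4.2 depends on the method. For randomized methods we have required the Fejér inequality almost surely, so methods that satisfy it only in conditional expectation are not covered. Algorithm A was designed to establish the threshold. It retains all cuts, and we have neither derived a convergence rate for it nor tested it numerically.
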